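\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\osc}{osc}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\hV}{\hat{V}}

\title{\LARGE \bf
A Short Proof of the Residual $\varepsilon$-Nash Bound\\
for Multiplayer Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback strategies for $N$-player differential games are often read off from value networks that solve the Hamilton-Jacobi-Bellman system only approximately. Adams, Cullen, and Alpcan bounded each player's regret by the residuals of these networks. We give a shorter proof, with the same constants, using the classical device of Carath\'eodory and Krotov: adding a total derivative to the running cost. This reduces the theorem to one identity and a comparison of two integrands, and it removes second derivatives from the certificate. The same identity gives their value bound for zero-sum games without any parabolic equation. An explicit family of games shows that the constants in the regret bound are optimal.
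\end{abstract}

\section{Introduction}\label{sec:introduction}
Feedback Nash equilibria of differential games are described by coupled Hamilton-Jacobi-Bellman (HJB) equations~\cite{basar}. In high dimensions these can be solved only approximately, for instance by physics-informed neural networks (PINNs)~\cite{raissi}. One then needs to know how much a player can gain by abandoning the computed strategy.

For a single player, residual-based estimates are given in~\cite{grune,han,liu,nakano}. Liu~\cite[Thm.~2]{liu} bounds an infinite-horizon optimality gap through separate computations along the learned and the competing trajectory. Nakano~\cite[Thm.~2.4]{nakano} bounds the value error in stochastic control by moving the residual into the running cost and invoking uniqueness for the perturbed equation.

For $N$ players, the main theorem of Adams, Cullen, and Alpcan~\cite[Prop.~4.5]{adams} converts uniform bounds on viscous HJB residuals into an $\varepsilon$-Nash guarantee. Their proof, the only one of this statement that we know, carries the residual equation through two trajectory computations, one for the computed profile and one for a deviation. Their zero-sum value bound~\cite[Prop.~4.8]{adams} has an independent proof, based on an auxiliary second-order equation and two comparison arguments.

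We derive both results from one identity that involves neither the HJB equation nor the computed profile. The identity is not ours. It is Carath\'eodory's method of equivalent problems~\cite{caratheodory}, which Krotov~\cite{krotov} used to bound suboptimality in control and Carlson~\cite{carlson} applied to dynamic games. In discrete time it is known as potential-based shaping~\cite{ng,lu}. Our contributions are
\begin{enumerate}
\item \textbf{A shorter proof}: We prove the $\varepsilon$-Nash bound with a single integration, in a stronger form that contains no viscosity term and needs only $C^1$ networks.
\item \textbf{One argument for both bounds}: We obtain the zero-sum bound from the same identity, eliminating the auxiliary equation and an approximate step in~\cite{adams}.
\item \textbf{Optimal constants}: We show that no coefficient of the regret bound can be lowered.
\end{enumerate}
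The first gain is one of economy and not a new method. The proof of the regret bound in~\cite{adams} is already elementary and rests on the same chain rule, and for $N=1$ our argument is essentially Krotov's, on which we claim no improvement.

\section{Problem Formulation \& Preliminaries}\label{sec:formulation}
We use the model of~\cite{adams}. Players $i\in\mathcal{N}=\{1,\dots,N\}$ choose actions in compact sets $\mathcal{U}_i\subset\mathbb{R}^{m_i}$, and the state moves in $\mathcal{X}\subset\mathbb{R}^n$ according to
\begin{equation}\label{eq:dynamics}
\dot{\bx}=F(t,\bx,\bu):=f(t,\bx)+\sum_{j\in\mathcal{N}}g_j(t,\bx)\bu_j\,,
\end{equation}
with $f$ and $g_j$ Lipschitz on the compact set $\Omega=[t_0,T]\times\mathcal{X}$. A \emph{play} from $(t,\bx)\in\Omega$ consists of a measurable joint control $\bu(\cdot)$ and an absolutely continuous solution $\bx(\cdot)\colon[t,T]\to\mathcal{X}$ of \eqref{eq:dynamics} starting at $\bx$, along which the running costs $r_i$ are integrable. Player $i$ pays
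\begin{equation}\label{eq:cost}
J_i=\int_t^T r_i(s,\bx(s),\bu(s))\,ds+\psi_i(\bx(T))\,,
\end{equation}
where $\psi_i$ is Lipschitz. The further assumptions of~\cite{adams}, namely two teams, convex $\mathcal{U}_i$, and $r_i=\bu_i^\top\mathbf{R}_i\bu_i+q_i(t,\bx,\bu_{-i})$ with $\mathbf{R}_i\succ0$, will not be needed.

Let $\Pi_i$ be the set of admissible feedback strategies $\pi_i\colon\Omega\to\mathcal{U}_i$. As in~\cite{adams}, it is part of the model that each admissible profile $\pi$ generates a play, so in particular the state stays in $\mathcal{X}$. We write $J_i(t,\bx,\pi)$ for the cost of this play. The \emph{regret} of player $i$ is
\begin{equation*}
J_i(t,\bx,\pi)-\inf_{\pi_i'\in\Pi_i}J_i(t,\bx,\pi_i',\pi_{-i})\,,
\end{equation*}
and $\pi$ is an \emph{$\varepsilon$-Nash equilibrium} if this is at most $\varepsilon$ for all $i\in\mathcal{N}$ and $(t,\bx)\in\Omega$. For a bounded function $h$, put $\osc h=\sup h-\inf h\le2\|h\|_\infty$.

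\section{Residuals of the Coupled HJB Equations}\label{sec:residuals}
Fix an admissible profile $\hu$ and functions $\hV_i$ that are $C^1$ on a neighborhood of $\Omega$. They may come from the PINN algorithm of~\cite{adams} or from any other method. With the Hamiltonian $H_i(t,\bx,\bp,\bu)=\bp^\top F(t,\bx,\bu)+r_i(t,\bx,\bu)$, define the \emph{shaped running cost} and its value under $\hu$ by
\begin{align*}
\ell_i(t,\bx,\bu)&=\partial_t\hV_i+H_i(t,\bx,\nabla_{\bx}\hV_i,\bu)\,,\\
e_i(t,\bx)&=\ell_i(t,\bx,\hu(t,\bx))\,.
\end{align*}
In this notation, the interior and terminal residuals of~\cite{adams} at viscosity $\nu\ge0$ are
\begin{equation}\label{eq:residuals}
L_{1,i}=e_i-\nu\Delta_{\bx}\hV_i\,,\qquad L_{2,i}=\hV_i(T,\cdot)-\psi_i\,.
\end{equation}
Statements involving $L_{1,i}$ or $M_{\Delta,i}=\|\Delta_{\bx}\hV_i\|_\infty$ assume that $\hV_i$ is $C^2$.

The best-response hypothesis of~\cite{adams} asks that $\hu_i$ minimize $H_i(t,\bx,\nabla_{\bx}\hV_i,\cdot\,,\hu_{-i})$ to within $\delta_{3,i}\ge0$. Since $\partial_t\hV_i$ does not depend on the action, it reads
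\begin{equation}\label{eq:br}
\ell_i(t,\bx,\bu_i,\hu_{-i}(t,\bx))\ge e_i(t,\bx)-\delta_{3,i}
\end{equation}
for all $(t,\bx)\in\Omega$ and $\bu_i\in\mathcal{U}_i$.

\section{Main Results}\label{sec:results}
We first prove the regret bound, then record the stopping rule it implies, and finally treat zero-sum games. The regret bound uses only the chain rule and the fundamental theorem of calculus. Both apply to $s\mapsto\hV_i(s,\bx(s))$ along any play, because $\hV_i$ is $C^1$ and $\bx(\cdot)$ is Lipschitz.

\begin{proposition}[$\varepsilon$-Nash Bound]\label{prop:nash}
Suppose that, for every $i\in\mathcal{N}$, the function $e_i$ is bounded and \eqref{eq:br} holds. Then the regret of player $i$ under $\hu$ from any $(t,\bx)\in\Omega$ is at most
\begin{equation}\label{eq:osc}
(T-t)(\osc e_i+\delta_{3,i})+\osc L_{2,i}\,.
\end{equation}
In particular, if \eqref{eq:br} holds with $\|L_{1,i}\|_\infty\le\delta_{1,i}$ and $\|L_{2,i}\|_\infty\le\delta_{2,i}$ for every $i$, the regret is at most
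\begin{equation}\label{eq:eps}
\varepsilon_i=(T-t_0)(2\delta_{1,i}+\delta_{3,i}+2\nu M_{\Delta,i})+2\delta_{2,i}\,,
\end{equation}
and $\hu$ is an $\varepsilon$-Nash equilibrium for $\varepsilon=\max_i\varepsilon_i$.
\end{proposition}

\begin{proof}
Along any play from $(t,\bx)$ we have $\ell_i=r_i+\frac{d}{ds}\hV_i$ almost everywhere, so
\begin{equation}\label{eq:identity}
J_i=\hV_i(t,\bx)+\int_t^T\ell_i\,ds-L_{2,i}(\bx(T))\,.
\end{equation}
The integrand is at most $\sup e_i$ if everyone follows $\hu$. By \eqref{eq:br}, it is at least $\inf e_i-\delta_{3,i}$ if only player $i$ deviates. Subtracting the two costs cancels $\hV_i(t,\bx)$ and gives \eqref{eq:osc}. Finally, \eqref{eq:residuals} gives $\|e_i\|_\infty\le\delta_{1,i}+\nu M_{\Delta,i}$, and \eqref{eq:eps} follows.
\end{proof}

Bound \eqref{eq:eps} is exactly~\cite[Prop.~4.5]{adams}.

\begin{remark}
Bound \eqref{eq:osc} never exceeds \eqref{eq:eps} and involves only first derivatives. Thus, even when training uses viscosity, a verifier such as $\partial$-CROWN~\cite{eiras} need not bound a Laplacian. The proof also covers open-loop and history-dependent deviations, since \eqref{eq:identity} holds for every play.
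\end{remark}

\begin{corollary}[Stopping Rule]\label{cor:stop}
Suppose that iterate $k$ of a training scheme satisfies \eqref{eq:br} with $\delta_{3,i}=0$ and has residual bounds for which \eqref{eq:eps} equals $\varepsilon_i^{(k)}$. If $\max_i\varepsilon_i^{(k)}\le\varepsilon$ for some $k$, the profile at the first such iterate is an $\varepsilon$-Nash equilibrium.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:nash} to that iterate.
\end{proof}

This is~\cite[Prop.~4.7]{adams}. There, as here, it is an assumption that training reaches the tolerance.

Now let $N=2$, $r_2=-r_1$, $\psi_2=-\psi_1$, and $\hV_2=-\hV_1$, and omit the subscript $1$ from costs, networks, and residuals. In~\cite{adams}, $V^*$ is both the value of this game and the viscosity solution of its Isaacs equation. Either property alone suffices:
\begin{itemize}
\item[(a)] $V^*=\inf_{\Pi_1}\sup_{\Pi_2}J=\sup_{\Pi_2}\inf_{\Pi_1}J$.
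\item[(b)] $V^*$ is the viscosity solution of $\partial_tV+\mathcal{H}(t,\bx,\nabla_{\bx}V)=0$ with $V(T,\cdot)=\psi$, where $\mathcal{H}=\min_{\bu_1}\max_{\bu_2}H$, and this equation satisfies the comparison principle.
\end{itemize}
Comparison is a hypothesis of~\cite[Prop.~4.8]{adams}. We need it only for $C^1$ functions: if $\partial_tv+\mathcal{H}(t,\bx,\nabla_{\bx}v)\le0$ on $\Omega$ and $v(T,\cdot)\ge\psi$, then $v\ge V^*$, and likewise with all three inequalities reversed.

\begin{proposition}[Zero-Sum Value Bound]\label{prop:zs}
Assume (a) or (b). Let $\|L_1\|_\infty\le\delta_1$ and $\|L_2\|_\infty\le\delta_2$, and let \eqref{eq:br} hold with $\delta_{3,i}=0$ for both players, as it does for the induced profile of~\cite{adams}. Then
\begin{equation}\label{eq:zs}
\|\hV-V^*\|_\infty\le(T-t_0)(\delta_1+\nu M_\Delta)+\delta_2\,.
\end{equation}
\end{proposition}

\begin{proof}
Put $\eta(t)=(T-t)\|e\|_\infty+\delta_2$. By \eqref{eq:residuals} it suffices to show that $|\hV-V^*|\le\eta$. Since $\ell_2=-\ell$, condition \eqref{eq:br} says that for all $\bu_1,\bu_2$,
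\begin{equation}\label{eq:saddle}
\ell(t,\bx,\hu_1,\bu_2)\le e(t,\bx)\le\ell(t,\bx,\bu_1,\hu_2)\,.
\end{equation}
Under (a), insert \eqref{eq:saddle} into \eqref{eq:identity}. Strategy $\hu_1$ ensures $J\le\hV+\eta$ against every opponent, and $\hu_2$ ensures $J\ge\hV-\eta$. The value lies between these guarantees.

Under (b), the saddle point \eqref{eq:saddle} gives $e=\partial_t\hV+\mathcal{H}(t,\bx,\nabla_{\bx}\hV)$. Hence $v=\hV+\eta$ satisfies $\partial_tv+\mathcal{H}(t,\bx,\nabla_{\bx}v)=e-\|e\|_\infty\le0$ and $v(T,\cdot)\ge\psi$, so $V^*\le\hV+\eta$. Symmetrically, $V^*\ge\hV-\eta$.
\end{proof}

\begin{remark}
The functions $\hV\pm\eta$ are the envelopes of~\cite{adams} with $\|e\|_\infty$ in place of $\delta_1$. That paper compares its envelopes with a smooth solution $V^\nu$ of the viscous equation. It then estimates $V^\nu-V^*$ by $\|\Delta_{\bx}V^\nu\|_\infty$, for which $\|\Delta_{\bx}\hV\|_\infty$ is used as a proxy. Our proof needs neither the existence of $V^\nu$ nor this substitution.
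\end{remark}

\section{Analytical Example}\label{sec:example}
We show that \eqref{eq:eps} is optimal given the residual bounds, even for quadratic control costs. This section is not used in the proofs above, and it makes no claim about which networks training produces.

\textbf{Game}: Let $t_0=0$, fix positive $\delta_1,\delta_2,\delta_3,\nu,M,\kappa$, and put $a=\delta_1+\nu M$. All action sets are $[0,1]$. Players $j\ne1$ are passive, with $r_j=u_j^2$ and with $g_j$, $\psi_j$, $\hV_j$, and $\hat u_j$ all zero. Player~1, whose index we omit, controls
\begin{equation*}
\dot x=\kappa(1-x^2)(2u-1)\,,\qquad\dot y=0
\end{equation*}
on the invariant set $\mathcal{X}=[-1,1]\times[0,1]$. Take $\hat u\equiv1$ and
\begin{align*}
\hV&=-\tfrac{M}{2}\,xy(1-y)\,,\qquad\psi=\hV+\delta_2x\,,\\
r&=\delta_3(u^2-1)+ax+b\,,
\end{align*}
where $b=\frac{\kappa M}{2}(1-x^2)y(1-y)\ge0$.

\textbf{Residuals}: We have $\Delta_{\bx}\hV=Mx$ and
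\begin{equation*}
\ell=ax+\delta_3(u^2-1)+2b(1-u)\,.
\end{equation*}
Thus $e=ax$ and $\ell\ge e-\delta_3$, while $L_1=\delta_1x$ and $L_2=-\delta_2x$. The hypotheses of Proposition~\ref{prop:nash} hold with the chosen constants and $M_\Delta=M$, for every $\kappa$.

\textbf{Regret}: Start at the origin at time $0$. Then $y$, $b$, and $\hV$ vanish along every play. The controls $u\equiv1$ and $u\equiv0$ give $x(s)=\tanh\kappa s$ and $x(s)=-\tanh\kappa s$, respectively. Deviating to $u\equiv0$ therefore saves
\begin{equation*}
\delta_3T+\frac{2a}{\kappa}\log\cosh\kappa T+2\delta_2\tanh\kappa T\,.
\end{equation*}
As $\kappa\to\infty$, this tends to $T(2\delta_1+\delta_3+2\nu M)+2\delta_2$, which is \eqref{eq:eps}.

\section{Conclusions \& Future Work}
The regret bound, the stopping rule, and the bound on the zero-sum game value in~\cite{adams} all follow from the classical identity \eqref{eq:identity}. Viscosity enters only through a final triangle inequality, and the regret constants are optimal. It remains to measure how much verification time and conservatism the first-order certificate \eqref{eq:osc} saves on trained networks, and to find conditions under which training makes it small.

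\end{document}
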